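\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx,enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\K}{\mathsf K}
\newcommand{\FB}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhat}{\widehat v}
\newcommand{\Hist}{\mathcal H}
\newcommand{\Good}{\mathcal G}
\numberwithin{equation}{section}
\usepackage{etoolbox}
\AtEndEnvironment{proof}{\qed}
\begin{document}
\title{Multiple-Choice Secretary Problem with Predictions:
Asymptotically Optimal Loss at Every Error Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotically Optimal Loss at Every Error Level}
\institute{}
\maketitle

\begin{abstract}
We consider selecting $k$ of $n$ candidates in random order, given value
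predictions whose maximum multiplicative error $\eps$ is unknown. Yuan, Cai,
Gao, and Tang achieve competitive loss $\min\{32/\sqrt k,4\eps\}$. Let
$L_{n,k}(\eps)$ be the smallest worst-case loss attainable when the bound
$\eps$ is announced in advance. We show that one algorithm, which is not told
$\eps$, has loss at most
$L_{n,k}(\eps)+O(\min\{1,k^{1/12}\eps\}\,k^{-2/3}\log k)$. For $n\ge2k$ this
is $(1+o(1))L_{n,k}(\eps)$ as $k\to\infty$, uniformly in $\eps$, so the
leading constant is optimal at all error levels at once. In particular, the
algorithm is optimal on every arrival order when predictions are exact, and
its worst-case ratio is within $O(k^{-2/3}\log k)$ of the best ratio without
predictions. The proof is a black-box reduction and does not evaluate
$L_{n,k}$. Based on Kleinberg's algorithm, it gives the explicit loss
$(5+o(1))\min\{1,8\eps\}/\sqrt k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

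An online algorithm that receives predictions is rarely told how good they
are. It should be optimal when they are exact (\emph{perfect consistency}),
lose little when they are nearly exact (\emph{smoothness}), and remain
competitive when they are useless (\emph{robustness}). These goals usually
conflict. We ask how much they conflict in the multiple-choice secretary
problem. Here $n$ candidates reveal their values in uniformly random order,
each must be accepted or rejected on the spot, and up to $k$ may be accepted.
The \emph{loss} of an algorithm is the fraction of the top-$k$ value that it
misses in expectation. Kleinberg~\cite{kleinberg2005} achieves loss
$5/\sqrt k$ without predictions and shows that the order $k^{-1/2}$ is
necessary.

In the model of Fujii and Yoshida~\cite{fujii2024}, every candidate's value
is predicted before the arrivals begin, and $\eps$ denotes the largest
multiplicative error. Their algorithm trusts the predictions until one of them
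fails a test and then calls Kleinberg's algorithm. They bound its loss by
$O(\min\{\log k/\sqrt k,\eps\})$. Yuan, Cai, Gao, and Tang~\cite{yuan2026}
improve this to $\min\{32/\sqrt k,4\eps\}$, the best bound we are aware of.
Perfect consistency thus costs at most a constant factor in the worst-case
loss. Whether it costs any constant factor is a separate question. For $k=1$
it does: the best robustness of a perfectly consistent algorithm is about
$0.306$ rather than $1/e$~\cite{balkanski2026,chen2026}.

\paragraph{Our result.}
We show that the conflict vanishes to first order as $k$ grows. Our benchmark
$L_{n,k}(\eps)$ is the minimax loss of an algorithm that is promised error at
most $\eps$ and may behave arbitrarily if the promise fails. We give one
algorithm, independent of $\eps$, which for $n\ge2k$ and large $k$ satisfies
\[
\E[v(A)]\ge\Bigl(1-\bigl(1+O(k^{-1/12}\log k)\bigr)L_{n,k}(\eps)\Bigr)\OPT
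\]
on every input. In this range, no algorithm improves on its worst-case loss by
a constant factor at even one error level. For $\eps\ge1$ the benchmark is the
optimal loss without predictions, so perfect consistency leaves the optimal
leading constant of the classical problem unchanged.
Table~\ref{tab:comparison} compares the guarantees.

The result is a reduction from unknown error to known error. It attains
$L_{n,k}$ by calling near-minimax algorithms, and we do not find a closed form
for $L_{n,k}$. Calling Kleinberg's algorithm instead gives an explicit
algorithm whose bound, for large $k$, is below that of~\cite{yuan2026} at
every $\eps>0$. The improvement is asymptotic. Our lower-order terms are not
optimized, and we claim no gain for small $k$.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\textwidth}{@{}p{0.32\textwidth}p{0.22\textwidth}X@{}}
\toprule
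Work & Prediction & Loss\\
\midrule
Kleinberg~\cite{kleinberg2005} & None & $5/\sqrt k$\\[3pt]
Fujii--Yoshida~\cite{fujii2024} & Candidate values &
$O(\min\{\log k/\sqrt k,\eps\})$\\[3pt]
Yuan et al.~\cite{yuan2026} & Candidate values &
$\min\{32/\sqrt k,4\eps\}$\\[3pt]
This paper, explicit & Candidate values &
$(5+o(1))\min\{1,8\eps\}/\sqrt k$\\[3pt]
This paper, $n\ge2k$ & Candidate values & $(1+o(1))L_{n,k}(\eps)$\\
\bottomrule
\end{tabularx}
\caption{Loss bounds, with $o(1)$ as $k\to\infty$. Even with $\eps$ known,
no algorithm has worst-case loss below $L_{n,k}(\eps)$.}
\label{tab:comparison}
\end{table}

\section{Problem and algorithm}\label{sec:model}

\subsection{Model and prediction error}

An input consists of nonnegative values $v_i$ and predictions $\vhat_i$ for
the candidates $i\in N=\{1,\ldots,n\}$, where $n\ge k$. The algorithm is given
$n$, $k$, and the labeled predictions. The candidates then arrive in uniformly
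random order, each showing its label and value, and the algorithm irrevocably
builds a set $A$ with $|A|\le k$.

We write $v(D)=\sum_{i\in D}v_i$, and $\OPT_j(D)$ for the largest value of a
subset of $D$ with at most $j$ members. Ties are broken by label throughout.
Let $O$ and $P$ contain the $k$ best candidates by value and by prediction,
respectively, and put
\[
\OPT=v(O),\qquad \mu=\OPT/k,\qquad \tau=\min_{i\in P}\vhat_i .
\]
The error of candidate $i$ is $e_i=|\vhat_i-v_i|/v_i$, where $0/0=0$ and
$x/0=\infty$ for $x>0$. The error of the input is $\eps=\max_ie_i$. The loss
of an algorithm on an input is $\loss=1-\E[v(A)]/\OPT$, taken to be zero if
$\OPT=0$. For $d\in[0,\infty]$ define
\begin{equation}\label{eq:L}
L_{n,k}(d)=\inf_{\text{algorithms}}\ \sup_{\text{inputs with }\eps\le d}\loss,
\end{equation}
where the algorithm may be randomized and may depend on $d$. This function is
nondecreasing and vanishes at $0$. All-zero predictions always have error at
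most $1$. Hence, for $d\ge1$, $L_{n,k}(d)$ is the optimal loss without
predictions.

For $0\le d\le1/8$ let $\beta_d=(1+d)/(1-d)$ and
\[
H_d=\{i:\vhat_i>\beta_d\tau\},\qquad W_d=\{i:\vhat_i\ge\tau/\beta_d\}.
\]
Also put $H_\infty=\varnothing$ and $W_\infty=N$. Then
$H_d\subseteq P\subseteq W_d$. As $d$ increases, $H_d$ shrinks and $W_d$
grows. With $a_d=\tau/(\beta_d(1+d))$ and $b_d=\beta_d\tau/(1-d)$, a candidate
with $e_i\le d\le1/8$ satisfies
\begin{equation}\label{eq:band}
v_i\ge a_d\ \text{ if }i\in W_d,\qquad
v_i\le b_d\ \text{ if }i\notin H_d,\qquad
v_i\ge\frac{\tau}{1+d}\ \text{ if }i\in P.
\end{equation}
The interval $[a_d,b_d]$ grows with $d$, and
\begin{equation}\label{eq:width}
b_d=\frac{\beta_d^2\tau}{1+d}\le\frac{2\tau}{1+d},\qquad
b_d-a_d=\frac{6d+2d^3}{(1-d)^2(1+d)}\cdot\frac{\tau}{1+d}
\le\frac{8d\tau}{1+d}.
\end{equation}

\subsection{Algorithm design}\label{sec:algorithm}

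Fix $n$ and $k$. A \emph{fallback family} consists of algorithms $\FB_d$,
$d\in[0,\infty]$, and a nondecreasing function $\ell$ such that $\FB_d$ has
loss at most $\ell(d)$ on all inputs of error at most $d$. We require that
$\FB_0$ accept the predicted top-$k$ set and that
\begin{equation}\label{eq:ell}
\ell(d)\le5\min\{1,8d\}/\sqrt k .
\end{equation}
By Proposition~\ref{prop:scale} below, this requirement is harmless. Set
\begin{equation}\label{eq:parameters}
t=k^{-1/3},\qquad s=\lceil2k^{1/3}\ln k\rceil,\qquad\theta=k^{-1/12}.
\end{equation}
Let $k_0$ be an absolute constant such that $\theta\le1/8$ and $s\le\theta k$
for all $k\ge k_0$. We use the standard representation of random order by
independent uniform arrival times in $[0,1]$~\cite{bruss1984}. The algorithm
creates these times by sorting $n$ uniform samples.

Algorithm~\ref{alg:replay} starts with a warm-up of length $t$, in which it
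already selects almost correctly. It takes the largest error $\delta$ seen so
far as its estimate of $\eps$. It then simulates $\FB_\delta$, with the full
capacity $k$, on an auxiliary input whose error is at most $\delta$. The
warm-up candidates are replayed inside this simulation. Rule~1(c) is the
scaled-optimum rule of Kesselheim et al.~\cite{kesselheim2014}, specialized to
a cardinality constraint.

\newcounter{algorithm}
\refstepcounter{algorithm}\label{alg:replay}
\medskip\hrule\medskip
\noindent\textbf{Algorithm \thealgorithm. Warm-up and replay}\\
\textit{Input:} predictions $\vhat$, capacity $k\ge k_0$, and a fallback
family.
\begin{enumerate}
\item \emph{Warm-up.} Suppose $i$ arrives at time $x\le t$. Let $d$ be the
largest error of an earlier arrival ($0$ if there is none), and replace $d$ by
$\infty$ if $\max\{d,e_i\}>\theta$. Let $c$ be the number of free slots and
$Q$ the set of unprocessed candidates, including $i$. Use the first rule that
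applies.
\begin{enumerate}[label=(\alph*)]
\item Accept if $i\in H_d$. Reject if $i\notin W_d$.
\item Reject if $c=|H_d\cap Q|$. Accept if $c=|W_d\cap Q|$.
\item Accept if and only if fewer than $\lfloor kx\rfloor$ earlier arrivals
are better than $i$ in value.
\end{enumerate}

\item \emph{Replay.} Let $S$ be the set of warm-up candidates, $A_0$ the
accepted ones, $Z=N\setminus S$, $q=k-|A_0|$, and $\delta=\max_{i\in S}e_i$
($0$ if $S=\varnothing$). Give each member of $S$ a fresh uniform time in
$(t,1)$. In the resulting order of $N$, simulate $\FB_\delta$ on the auxiliary
input of Step~3 or~4, whose values are denoted $w_i$. Let $B$ be the set that
the simulation selects.

\item \emph{If $\delta\le\theta$:} put $H=H_\delta$, $W=W_\delta$,
$G=(W\setminus H)\cap Z$, and $g=q-|H\cap Z|$.
\begin{enumerate}[label=(\alph*)]
\item Each $i\in G$ keeps its prediction and has $w_i=v_i$ if $e_i\le\delta$,
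and $w_i=\vhat_i$ otherwise. The $k-g$ smallest labels outside $G$ become
\emph{dummies}, with prediction and value $b_\delta$. All other predictions
and values are $0$.
\item Let $T$ be the last $\min\{s,g\}$ arrivals of $G$. Let $\Pi$ consist of
$T$ and the first $g-|T|$ arrivals of $(B\cap G)\setminus T$, or all of them
if there are fewer. Let $\Gamma=\{i:e_i>\theta\}$. Accept each arrival in
$H\cup\Pi\cup\Gamma$ while a slot is free.
\end{enumerate}

\item \emph{If $\delta>\theta$:} let $R$ contain the $s$ candidates with the
largest predictions, and put $X=\{i:e_i>\delta\}$ and
$h=\lceil(1-t)k\rceil+2s$.
\begin{enumerate}[label=(\alph*)]
\item Members of $R$ have prediction and value $0$. Every other $i$ keeps its
prediction and has $w_i=\vhat_i/(1+\delta)$ if $i\in X$, and $w_i=v_i$
otherwise.
\item If $q<k/2$, accept nothing more. Otherwise draw a uniformly random
$I\subseteq\{1,\ldots,h\}$ of size $\min\{h,q-2s\}$. Accept the first $2s$
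arrivals of $(R\cup X)\cap Z$. Accept the $j$th arrival of
$(B\cap Z)\setminus(R\cup X)$ if and only if $j\in I$.
\end{enumerate}
\end{enumerate}
\hrule\medskip

All steps are online. The auxiliary predictions are known at time $t$, and
$w_i$ is known when $i$ enters the simulation. The labels in $G$ are known, so
membership in $T$ can be recognized on arrival. Lemma~\ref{lem:invariant}
shows that the warm-up is feasible and that Step~3 is well defined.

\subsection{Main guarantees}

The constant $C$ and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$
are absolute.

\begin{theorem}\label{thm:main}
For all $n\ge k\ge2$ there is an algorithm, not depending on $\eps$, which on
every input satisfies
\begin{equation}\label{eq:main}
\loss\le L_{n,k}(\eps)+C\min\{1,k^{1/12}\eps\}\,k^{-2/3}\ln k .
\end{equation}
If $\eps=0$, then $v(A)=\OPT$ for every arrival order. If $n\ge2k$ and $k$ is
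sufficiently large, then
\begin{equation}\label{eq:mult}
\loss\le\bigl(1+O(k^{-1/12}\ln k)\bigr)L_{n,k}(\eps).
\end{equation}
\end{theorem}

We derive this from a guarantee for an arbitrary fallback family, together
with a rough estimate of the benchmark.

\begin{theorem}\label{thm:reduction}
For $n\ge k\ge k_0$ and every fallback family, Algorithm~\ref{alg:replay}
satisfies
\[
\loss\le\ell(\eps)+C\min\{1,k^{1/12}\eps\}\,k^{-2/3}\ln k
\]
on every input. If $\eps=0$, then $v(A)=\OPT$ for every arrival order.
\end{theorem}

\begin{proposition}\label{prop:scale}
For all $n\ge k$ there is an explicit fallback family with
$\ell(d)=5\min\{1,8d\}/\sqrt k$. For $n\ge2k$ and sufficiently large $k$, we
have $L_{n,k}(d)=\Omega(\min\{1,d\}/\sqrt k)$.
\end{proposition}

Applying Theorem~\ref{thm:reduction} to this family gives the explicit bound
in Table~\ref{tab:comparison}. Sections~\ref{sec:setup}--\ref{sec:large}
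assume $k\ge k_0$ and $\OPT>0$.

\section{Proof overview and warm-up analysis}\label{sec:setup}

The estimate $\delta$ never exceeds $\eps$, so the fallback's own guarantee is
good enough. The difficulty is to make every other cost smaller than
$\min\{1,\eps\}/\sqrt k$ in order of magnitude. We proceed as follows.
\begin{enumerate}
\item The warm-up makes $O(k^{1/3})$ wrong decisions in expectation, and only
about $k^{1/3}$ candidates have error above $\delta$.
\item If $\delta\le\theta$, then $\eps$ may be so small that no slot can be
wasted. We correct the fallback by exchanging candidates whose predictions are
close to $\tau$.
\item If $\delta>\theta$, wasting $O(s)$ slots is affordable. The simulated
fallback spends about $tk$ slots on replayed candidates, which matches the
number really spent in the warm-up.
\end{enumerate}

\paragraph{Conditioning on the warm-up.}
Let $\Hist$ be the history up to time $t$. On a fixed input, $\Hist$
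determines the auxiliary input, which has error at most $\delta$ by
construction. Given $\Hist$, the $n$ times used in the replay are independent
and uniform on $(t,1)$. Let $\OPT^w$ be the top-$k$ value of the auxiliary
input and let $\Delta=\OPT^w-w(B)\ge0$. Then
\begin{equation}\label{eq:fallback}
\E[\Delta\mid\Hist]\le\ell(\delta)\OPT^w .
\end{equation}

\paragraph{Unseen errors.}
List the candidates by nonincreasing error. Let $m$ be the number that precede
the first member of $S$ in this list, with $m=n$ if $S=\varnothing$. At most
$m$ candidates have error above $\delta$. Candidates lie in $S$ independently
with probability $t$, so
\begin{equation}\label{eq:m}
\E[m]\le1/t=k^{1/3},\qquad\Prob(m>s)\le(1-t)^s\le k^{-2}.
\end{equation}

The first lemma says that $H_d\subseteq O\subseteq W_d$ up to the number of
errors above $d$.

\begin{lemma}\label{lem:sandwich}
For $0\le d\le1/8$, both $|H_d\setminus O|$ and $|O\setminus W_d|$ are at most
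$|\{i:e_i>d\}|$.
\end{lemma}
\begin{proof}
The first bound is clear if all members of $H_d\setminus O$ have error above
$d$. Otherwise some $j\in H_d\setminus O$ has
$v_j\ge\vhat_j/(1+d)>\tau/(1-d)$. Every $i\in O\setminus P$ then has
$v_i\ge v_j>\vhat_i/(1-d)$, so $e_i>d$. The bound follows from
$|H_d\setminus O|\le|P\setminus O|=|O\setminus P|$.

Similarly, suppose that some $j\in O\setminus W_d$ has $e_j\le d$. Then
$v_j\le\vhat_j/(1-d)<\tau/(1+d)$. Every $i\in P\setminus O$ has
$v_i\le v_j<\vhat_i/(1+d)$, so $e_i>d$. Finally,
$|O\setminus W_d|\le|O\setminus P|=|P\setminus O|$.
\end{proof}

\begin{lemma}\label{lem:invariant}
The warm-up accepts at most $k$ candidates. If $\delta\le\theta$, then
$H\cap S\subseteq A_0\subseteq W$, $0\le g\le|G|$, and $n-|G|\ge k-g$.
\end{lemma}
\begin{proof}
We show that $|H_d\cap Q|\le c\le|W_d\cap Q|$ throughout. This holds initially
because $H_d\subseteq P\subseteq W_d$. The level $d$ never decreases, and
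increasing it preserves both inequalities. Rule~(a) lowers all three
quantities by one or changes none. A candidate in $W_d\setminus H_d$ is
accepted only if the left inequality is strict, and rejected only if the right
one is strict. This proves the invariant, and in particular $c\ge0$.

If $\delta\le\theta$, all levels used are at most $\delta$. Rule~(a) then gives
$H\cap S\subseteq A_0\subseteq W$. The invariant gives
$|H\cap Z|\le q\le|W\cap Z|$, that is, $0\le g\le|G|$. The set
$A_0\cup(H\cap Z)$ avoids $G$ and has $k-g$ members.
\end{proof}

A warm-up decision is a \emph{mistake} if it disagrees with membership in $O$.
Let $M=|A_0\mathbin\triangle(O\cap S)|$ count the mistakes. Let
$\Good=\{m\le s,\ q\ge k/2\}$, an event determined by $\Hist$.

\begin{lemma}\label{lem:mistakes}
We have $\E[M]\le20k^{1/3}$ and $\Prob(\Good^c)=O(k^{-2/3})$.
\end{lemma}
\begin{proof}
First apply the test of rule~(c) to every warm-up candidate, whether or not
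the algorithm uses it. Let $\rho_x$ be the index of the $\lfloor kx\rfloor$th
success in independent trials of success probability $x$, with $\rho_x=0$ if
$x<1/k$. Given that the candidate of true rank $r$ arrives at time $x$, each
of the $r-1$ better candidates precedes it independently with probability $x$.
It therefore passes the test with probability $\Prob(\rho_x\ge r)$. Moreover,
\begin{equation}\label{eq:rho}
\sum_{r=1}^{k}\Prob(\rho_x<r)+\sum_{r>k}\Prob(\rho_x\ge r)
=\E|\rho_x-k|\le2\sqrt{k/x}.
\end{equation}
For $x<1/k$ the inequality holds since $k\le\sqrt{k/x}$. For $x\ge1/k$, the
mean of $\rho_x$ is within $1/x\le\sqrt{k/x}$ of $k$, and its variance is at
most $k/x$. Integrating over $[0,t]$ shows that rule~(c) makes at most
$4\sqrt{kt}=4k^{1/3}$ mistakes in expectation.

Now consider rules (a) and (b). Let $d$ be the largest error seen strictly
before time $x$, replaced by $\infty$ if it exceeds $\theta$. A candidate
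arriving at $x$ is processed at this level, unless it is the first one with
error above $\theta$. Let $F(x)$ be the set of unprocessed candidates on which
(a) or (b) would make a mistake at this level, and put
$u(x)=\max\{|H_d\setminus O|,|O\setminus W_d|\}\le k$.

Rule~(a) contributes at most $2u(x)$ members to $F(x)$. At most one clause of
rule~(b) contributes any, since if both equalities hold then $Q$ misses
$W_d\setminus H_d$. Note that $|O\cap Q|$ and $c$ differ by at most $M$. If
$c=|H_d\cap Q|$, the contribution is
\[
|(O\setminus H_d)\cap W_d\cap Q|\le|O\cap Q|-c+|(H_d\setminus O)\cap Q|
\le M+u(x).
\]
If $c=|W_d\cap Q|$, it is at most
\[
|(W_d\setminus O)\cap Q|=c-|O\cap Q|+|(O\setminus W_d)\cap Q|\le M+u(x).
\]
Thus $|F(x)|\le M+3u(x)$. By Lemma~\ref{lem:sandwich} and the argument
for~\eqref{eq:m} with $x$ in place of $t$, we have
$\E[u(x)]\le\min\{k,1/x\}\le\sqrt{k/x}$.

The set $F(x)$ is determined by the past, and each unprocessed candidate
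arrives at rate $1/(1-x)\le4/3$. Using $t\le1/4$,
\[
\E[M]\le4k^{1/3}+1+\frac43\int_0^t\Bigl(\E[M]+3\sqrt{k/x}\Bigr)dx
\le12k^{1/3}+1+\frac{\E[M]}3 .
\]
Since $M\le n$ is bounded, this proves the first claim.

If $q<k/2$, then $|O\cap S|+M\ge|A_0|>k/2$. Markov's inequality gives
$\Prob(M>k/4)\le80k^{-2/3}$. As $|O\cap S|\sim\Bin(k,t)$ and $t\le1/8$,
Chebyshev's inequality gives $\Prob(|O\cap S|>k/4)\le64t/k$. Together
with~\eqref{eq:m}, this proves the second claim.
\end{proof}

A single mistake could be expensive, so we also bound the value rejected by
mistake.

\begin{lemma}\label{lem:missed}
We have $\E[v((O\cap S)\setminus A_0)]=O(k^{-2/3})\OPT$.
\end{lemma}
\begin{proof}
Candidates of value at most $4\mu$ contribute at most $4\mu\E[M]$. It suffices
to show that each $i\in O$ with $v_i>4\mu$ is rejected in the warm-up with
probability $O(k^{-2/3})$. Fewer than $k/2$ candidates have value above
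$2\mu$. In particular, $i$ has rank $r<k/2$. There are three ways to reject
it.

Suppose $i$ can be rejected at a finite level. Then $e_i\le\theta$ and
$i\notin H_\theta$, so \eqref{eq:band} and~\eqref{eq:width} give
$\tau/(1+\theta)\ge v_i/2>2\mu$. Every member of $P$ with error at most
$\theta$ thus has value above $2\mu$. Hence more than $k/2$ members of $P$
have error above $\theta$. Rejection at a finite level requires $i$ to precede
all of them, which has probability at most $2/k$.

Rejection by rule~(b) at level $\infty$ requires $c=0$, so it implies
$\Good^c$. Finally, by~\eqref{eq:rho} and Markov's inequality, rule~(c)
rejects $i$ with probability at most
$\int_0^t\Prob(\rho_x<k/2)\,dx\le\int_0^t(4/k)\sqrt{k/x}\,dx=8k^{-2/3}$.
\end{proof}

\section{Small observed error: $\delta\le\theta$}\label{sec:small}

Throughout this section $\delta\le\theta$. Put
\[
D=A_0\cup(H\cap Z)\cup\Pi\cup\Gamma .
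\]
Then $\Gamma\subseteq Z$, $|\Gamma|\le m$, and $|D\setminus\Gamma|\le k$. The
output $A$ consists of the first $\min\{k,|D|\}$ arrivals of $D$. We first
replace $O$ by a nearby set that agrees with the warm-up decisions.

\begin{lemma}\label{lem:benchmark}
There is a set $O'$ with $O'\setminus G=A_0\cup(H\cap Z)$ and $|O'\cap G|=g$
such that $H\subseteq O'\subseteq W$ and
$|O\setminus O'|=|O'\setminus O|\le M+2m$.
\end{lemma}
\begin{proof}
The set $A_0\cup(H\cap Z)\cup(O\cap G)$ differs from $O$ only at mistakes and
at members of $H\setminus O$ or $O\setminus W$. By Lemma~\ref{lem:sandwich}
there are at most $M+2m$ of these, so its size is within $M+2m$ of $k$. Since
$0\le g\le|G|$, adding or deleting at most $M+2m$ members of $G$ makes its
size $k$. The result $O'$ has $|O\mathbin\triangle O'|\le2(M+2m)$. The
inclusions follow from Lemma~\ref{lem:invariant}.
\end{proof}

Next we show that $\Pi$ inherits the fallback's performance on $G$, even if
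the fallback rejects dummies or members of $T$.

\begin{lemma}\label{lem:plan}
We have $w(O'\cap G)-w(\Pi)\le\Delta+s(b_\delta-a_\delta)$.
\end{lemma}
\begin{proof}
Every $i\in G$ has $w_i\in[a_\delta,b_\delta]$. Let
$y=\max\{0,|B\cap G|-g\}$. The set $B$ contains at most $k-g-y$ dummies,
whereas $\OPT^w\ge w(O'\cap G)+(k-g)b_\delta$. Therefore
\[
\Delta\ge w(O'\cap G)-w(B\cap G)+yb_\delta .
\]
The set $\Pi$ arises from $B\cap G$ by adding $T\setminus B$ and deleting
$\max\{0,|B\cap G|-g+|T\setminus B|\}\le y+|T\setminus B|$ members. Since
$|T|\le s$, we get $w(\Pi)\ge w(B\cap G)-yb_\delta-s(b_\delta-a_\delta)$. The
two inequalities give the claim.
\end{proof}

If every error is small, all remaining costs are proportional to $\eps$.

\begin{corollary}\label{cor:accurate}
If $\eps\le\theta$, then $\OPT^w\le\beta_\theta^2\OPT$ and, in every
execution,
\[
\OPT-v(A)\le\Delta+8\eps\mu\,(M+3m+s).
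\]
\end{corollary}
\begin{proof}
Here $\Gamma=\varnothing$, so $A=D$. Summing~\eqref{eq:band} over $P$ gives
$\tau/(1+\eps)\le\mu$. By~\eqref{eq:width},
$\OPT^w\le kb_\eps\le\beta_\theta^2\OPT$ and $b_\eps-a_\eps\le8\eps\mu$.

Members of $O\setminus O'$ lie outside $H\supseteq H_\eps$ and have value at
most $b_\eps$. Members of $O'\setminus O$ lie in $W\subseteq W_\eps$ and have
value at least $a_\eps$. Hence $\OPT-v(O')\le(M+2m)(b_\eps-a_\eps)$.

The sets $O'$ and $A$ agree outside $G$. On $G$, both $v_i$ and $w_i$ lie in
$[a_\eps,b_\eps]$, and they differ for at most $m$ candidates. Thus
$v(O')-v(A)\le w(O'\cap G)-w(\Pi)+m(b_\eps-a_\eps)$. Now apply
Lemma~\ref{lem:plan}.
\end{proof}

Otherwise a badly predicted candidate of enormous value may still arrive late.
The set $T$ serves to keep slots free for it until nearly the end.

\begin{corollary}\label{cor:small}
For arbitrary $\eps$, on the event $\Good\cap\{\delta\le\theta\}$ we have
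$\OPT^w\le(1+O(\theta))\OPT$ and
\[
\E[\OPT-v(A)\mid\Hist]\le\E[\Delta\mid\Hist]+O\bigl(\mu(M+s)\bigr).
\]
\end{corollary}
\begin{proof}
At least $k-s$ members of $P$ have error at most $\delta$, so
$\tau/(1+\delta)\le\OPT/(k-s)$. As $s\le\theta k$, \eqref{eq:width} gives
$\OPT^w\le kb_\delta\le(1+O(\theta))\OPT$ and $b_\theta=O(\mu)$.

Let $\tilde v_i=v_i\ind_{\{i\notin\Gamma\}}$. Since $\Gamma\subseteq D$, we
have $\OPT-v(D)\le\tilde v(O)-\tilde v(D)$. Outside $H$ we have
$\tilde v_i\le b_\theta$, so $\tilde v(O)\le\tilde v(O')+(M+2m)b_\theta$. Also
$\tilde v(O')-\tilde v(D)=\tilde v(O'\cap G)-\tilde v(\Pi)$. On $G$, both
$\tilde v_i$ and $w_i$ lie in $[0,b_\theta]$, and they differ for at most $m$
candidates. Lemma~\ref{lem:plan} now yields
\[
\OPT-v(D)\le\Delta+b_\theta(M+3m+s)=\Delta+O\bigl(\mu(M+s)\bigr).
\]

It remains to bound $v(D\setminus A)$. Let $Y=G$ if $g\ge q/2$, and
$Y=H\cap Z$ otherwise. This set is determined by $\Hist$ and has at least
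$q/2\ge k/4\ge s$ members. Its last $s$ arrivals belong to $D$: in the first
case they form $T$, and in the second $Y\subseteq D$. Call a candidate
\emph{late} if it arrives no earlier than the $s$th last arrival of $Y$. Since
$|D|\le k+s$, the set $D\setminus A$ lies among the last $s$ arrivals of $D$,
and all of these are late. Given $\Hist$, a fixed candidate is late with
probability at most $s/|Y|\le4s/k$. Candidates outside $O$ have value at most
$\mu$. Therefore
$\E[v(D\setminus A)\mid\Hist]\le(4s/k)\OPT+s\mu=5s\mu$.
\end{proof}

\section{Large observed error: $\delta>\theta$}\label{sec:large}

Now let $\delta>\theta$, and redefine $D=B\cup R\cup X$. Note that
$X\subseteq Z$ and $|X|\le m$. A grossly overestimated candidate could make
$\OPT^w$ much larger than $\OPT$, which would make~\eqref{eq:fallback}
useless. Hiding $R$ from the fallback prevents this.

\begin{lemma}\label{lem:auxiliary}
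If $\delta>\theta$ and $m\le s$, then $\OPT^w\le\OPT$ and
$v(D)\ge\OPT-s\mu-\Delta$.
\end{lemma}
\begin{proof}
Since $|X|\le|R|$, there is an injection
$\phi:X\setminus R\to R\setminus X$. It satisfies
$v_{\phi(i)}\ge\vhat_{\phi(i)}/(1+\delta)\ge w_i$. Extend $\phi$ by the
identity on $N'=N\setminus(R\cup X)$. This gives an injection from
$N\setminus R$ to $N$ with $v_{\phi(i)}\ge w_i$. As $w$ vanishes on $R$, we
get $\OPT^w\le\OPT$.

For the second claim, $\OPT^w\ge w(X\setminus R)+\OPT_{k-s}(N')$, while
$w(B)\le w(X\setminus R)+v(B\cap N')$. Hence
$v(B\cap N')\ge\OPT_{k-s}(N')-\Delta$. Adding $v(R\cup X)$ gives
$v(D)\ge\OPT_{k-s}(N)-\Delta\ge\OPT-s\mu-\Delta$.
\end{proof}

The fallback has $k$ slots, but only $q$ real slots remain. The next lemma
reconciles the two numbers. The fallback cannot tell replayed candidates from
new ones, so $B\cap S$ is essentially a random sample of $B$. We write
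$x^+=\max\{x,0\}$.

\begin{lemma}\label{lem:sample}
We have $\E[\ind_{\{\delta>\theta\}}(|B\cap S|-tk)^+]\le1+k^{1/3}$ and
$\Prob(\delta>\theta,\ m\le s,\ |B\cap Z|>h)\le1/k$.
\end{lemma}
\begin{proof}
The value of $m$ determines $\delta$. Condition on a value for which
$\delta>\theta$. In the list ordered by error, the first $m$ candidates lie in
$Z$ and the next lies in $S$. The others lie in $S$ independently with
probability $t$.

The auxiliary input of Step~4 depends on the warm-up only through $\delta$, so
it is now fixed. The replay order is uniform for every realization of $S$.
Thus $B$ is independent of $S$ given $m$. Given $m$ and $B$, it follows that
$|B\cap S|$ is stochastically dominated by $1+\Bin(k,t)$, and $|B\cap Z|$ by
$m+\Bin(k,1-t)$.

The first claim holds because $\Bin(k,t)$ has standard deviation at most
$\sqrt{tk}=k^{1/3}$. For $m\le s$, the Chernoff bound shows that
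$|B\cap Z|>h$ has probability at most
$\Prob(\Bin(k,t)<tk-s)\le\exp(-s^2/(2tk))\le1/k$.
\end{proof}

\begin{corollary}\label{cor:large}
With $\mathcal E=\Good\cap\{\delta>\theta\}$,
\[
\E[\ind_{\mathcal E}(\OPT-v(A))]\le\E[\ind_{\mathcal E}\Delta]+O(s\mu).
\]
\end{corollary}
\begin{proof}
Work on $\mathcal E$. Since $A\cap Z\subseteq D$,
\begin{align*}
\OPT-v(A)={}&\bigl[v(O\cap S)-v(A_0)\bigr]+\bigl[\OPT-v(D)\bigr]\\
&+\bigl[v(D\cap S)-v(O\cap S)\bigr]+v\bigl((D\cap Z)\setminus A\bigr).
\end{align*}
The first term is at most $v((O\cap S)\setminus A_0)$, whose expectation is
$O(s\mu)$ by Lemma~\ref{lem:missed}. The second is at most $\Delta+s\mu$ by
Lemma~\ref{lem:auxiliary}.

Put $\xi=\bigl||O\cap S|-tk\bigr|$, so that $\E[\xi]\le k^{1/3}$. Let
$\lambda=\min_{i\in O}v_i\le\mu$. Values are at least $\lambda$ in $O$ and at
most $\lambda$ outside $O$. As $X\cap S=\varnothing$, the third term is at
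most
\[
\lambda\bigl(|D\cap S|-|O\cap S|\bigr)
\le\mu\bigl(s+(|B\cap S|-tk)^++\xi\bigr).
\]
By Lemma~\ref{lem:sample}, it contributes $O(s\mu)$.

All of $(R\cup X)\cap Z$ is accepted, because $|R\cup X|\le2s$. The fourth
term is therefore the value of a subset of $B$, and $v(B)\le\OPT$. The case
$|B\cap Z|>h$ contributes at most $\OPT/k$ by Lemma~\ref{lem:sample}.
Otherwise, condition on everything except $I$. Each member of $B\cap Z$ is
rejected with probability at most
\[
\frac{(h-q+2s)^+}{h}\le\frac{2(M+\xi+4s+1)}{k},
\]
where we used $q\ge k-|O\cap S|-M$ and $h\ge k/2$. By
Lemma~\ref{lem:mistakes}, this case also contributes $O(s\mu)$.
\end{proof}

\section{Completing the main proof}\label{sec:mainproof}

We add the two cases to obtain Theorem~\ref{thm:reduction}. We then estimate
the benchmark and choose a near-minimax fallback family.

\subsection{Proof of Theorem~\ref{thm:reduction}}

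\begin{proof}
On $\Good\cap\{\delta>\theta\}$, inequality~\eqref{eq:fallback} and
Lemma~\ref{lem:auxiliary} give $\E[\Delta\mid\Hist]\le\ell(\delta)\OPT$. On
$\Good\cap\{\delta\le\theta\}$, Corollary~\ref{cor:small} gives the same bound
with an extra factor $1+O(\theta)$. There $\ell(\delta)\le40\theta/\sqrt k$
by~\eqref{eq:ell}, so this factor adds only
$O(\theta^2/\sqrt k)\OPT=O(k^{-2/3})\OPT$. On $\Good^c$ we use
$\OPT-v(A)\le\OPT$. Corollaries~\ref{cor:small} and~\ref{cor:large} and
Lemma~\ref{lem:mistakes} therefore give, on every input,
\begin{equation}\label{eq:general}
\loss\le\E[\ell(\delta)]+O(k^{-2/3}\ln k).
\end{equation}
Since $\delta\le\eps$, this proves the bound when $\eps>\theta$.

Suppose $\eps\le\theta$. Corollary~\ref{cor:accurate}, together with
\eqref{eq:fallback}, \eqref{eq:m}, and Lemma~\ref{lem:mistakes}, gives
\[
\loss\le\beta_\theta^2\,\ell(\eps)+O\Bigl(\frac{\eps s}{k}\Bigr)
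\le\ell(\eps)+O\Bigl(\frac{\theta\eps}{\sqrt k}+\frac{\eps s}{k}\Bigr).
\]
As $\theta/\sqrt k=k^{1/12}k^{-2/3}$, this is the required bound. If $\eps=0$,
the auxiliary predictions are exact and $\FB_0$ follows them, so $\Delta=0$.
Corollary~\ref{cor:accurate} then gives $v(A)=\OPT$ in every execution.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scale}}

We use Kleinberg's theorem~\cite{kleinberg2005}: for each $g\ge1$ there is an
algorithm $\K_g$ that selects at most $g$ members of a uniformly ordered
stream of known length with nonnegative values, and obtains in expectation at
least $1-5/\sqrt g$ times the sum of the $g$ largest values. The lower bound
rescales a familiar $\Omega(\sqrt k)$ bound on additive regret
(see~\cite{kleinberg2005,mahdian2026}). We include a proof using a rare middle
value, an idea found in Arlotto and Gurvich~\cite{arlotto2019}.

\begin{proof}
For $d>1/8$ take $\FB_d=\K_k$. For $0<d\le1/8$ and an input of error at most
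$d$, Lemma~\ref{lem:sandwich} gives $H_d\subseteq O\subseteq W_d$. Accept all
of $H_d$, and assign the other $g=k-|H_d|\ge1$ slots to $W_d\setminus H_d$. On
this set run $\K_g$ with the values $v_i-a_d\in[0,b_d-a_d]$. Follow it until
the number of unprocessed members equals the number of unused assigned slots,
and accept all members from then on. This selects exactly $g$ members,
including every choice of $\K_g$. By~\eqref{eq:width} and
$\tau/(1+d)\le\mu$,
\[
\OPT-\E[v(A)]\le\frac5{\sqrt g}\,g\,(b_d-a_d)\le40d\mu\sqrt k
=\frac{40d}{\sqrt k}\OPT .
\]

For the lower bound let $\gamma=\min\{1,d\}/2$. Give $2k$ candidates
prediction $1$ and value $1+\gamma y_i$, and give all others prediction and
value $0$. The $y_i$ are independent, equal to $1$ with probability
$k^{-1/2}$, and otherwise uniform on $\{0,2\}$. The error is at most $d$ and
$\OPT\le2k$. Also $\OPT-v(A)\ge\gamma\Lambda$, where $\Lambda\ge0$ is the sum
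of the $k$ largest $y_i$ minus the sum of the accepted $y_i$. It suffices to
prove $\E[\Lambda]=\Omega(\sqrt k)$ for every algorithm.

Condition on the execution through the $k$th arrival among these $2k$
candidates. For large $k$, Chebyshev's inequality shows that with probability
at least $1/2$ the number of twos so far is within $2\sqrt k$ of $k/2$ and the
number of ones lies in $[\sqrt k/2,2\sqrt k]$. Suppose so. The other $k$
variables are independent of the past. By the central limit theorem, each of
the following events has probability $\Omega(1)$.
\begin{itemize}
\item They include at least $k/2+2\sqrt k$ twos. Then there are at least $k$
twos overall, and $\Lambda$ is at least the number of accepted ones.
\item They include at most $k/2-4\sqrt k$ nonzeros. Then there are at most $k$
nonzeros overall, and $\Lambda$ is at least the number of rejected ones.
\end{itemize}
The algorithm has already accepted at least $\sqrt k/4$ ones or rejected at
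least that many. In either case the conditional expectation of $\Lambda$ is
$\Omega(\sqrt k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For $k<k_0$, accept $P$. If $\eps<1$, then
$v(P)\ge\frac{1-\eps}{1+\eps}\OPT$~\cite[Lemma~1]{fujii2024}. The loss is thus
at most $\min\{1,2\eps\}$, which implies~\eqref{eq:main} for a large enough
$C$. If $\eps=0$, then $P$ is optimal.

For $k\ge k_0$, consider the nondecreasing function
\begin{equation}\label{eq:choice}
\ell(d)=\min\Bigl\{L_{n,k}(d)+\frac{\min\{1,d\}}k,\
\frac{5\min\{1,8d\}}{\sqrt k}\Bigr\}.
\end{equation}
For each $d>0$, some algorithm attains the first bound by~\eqref{eq:L}, and
some algorithm attains the second by Proposition~\ref{prop:scale}. Taking the
better one defines a fallback family. Theorem~\ref{thm:reduction}
gives~\eqref{eq:main}, after increasing $C$ to absorb $\min\{1,\eps\}/k$, as
well as the claim for $\eps=0$.

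The additive term in~\eqref{eq:main} is at most
$C(k^{-1/12}\ln k)\min\{1,\eps\}/\sqrt k$. The lower bound in
Proposition~\ref{prop:scale} now gives~\eqref{eq:mult}.
\end{proof}

\section{Extension: Discarding the largest errors}\label{sec:extension}

One wrong prediction can make $\eps$ infinite, and Theorem~\ref{thm:main} then
promises only the prediction-free loss. A short warm-up is unlikely to meet
that prediction, however, and the algorithm absorbs the few errors that it
meets only later. For $0\le r<n$, let $\eps_r$ be the largest error that
remains after the $r$ largest are discarded.

\begin{theorem}\label{thm:trimmed}
For $n\ge k\ge k_0$, the algorithm of Theorem~\ref{thm:main} satisfies, on
every input and for all $0\le r<n$ simultaneously,
\[
\loss\le L_{n,k}(\eps_r)+5rk^{-5/6}+O(k^{-2/3}\ln k).
\]
In particular, the loss is at most $L_{n,k}(\eps_r)+o(k^{-1/2})$ when
$r=o(k^{1/3})$.
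\end{theorem}
\begin{proof}
If none of the $r$ discarded candidates lies in $S$, then $\delta\le\eps_r$.
This fails with probability at most $rt$. By~\eqref{eq:choice},
$\E[\ell(\delta)]\le L_{n,k}(\eps_r)+1/k+5rt/\sqrt k$. Substitute this
into~\eqref{eq:general}.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Classical secretary selection.}
Kleinberg~\cite{kleinberg2005} determined the order of the optimal
multiple-choice loss. Kesselheim et al.~\cite{kesselheim2014} treat packing
linear programs by solving a scaled problem on the observed prefix, the idea
behind our warm-up test. Mahdian et al.~\cite{mahdian2026} study additive
regret and show that it is $\Theta(\sqrt k)$ for $k$ choices with bounded
values. Arlotto and Gurvich~\cite{arlotto2019} obtain bounded regret for
independent values from a known finite distribution. By
Theorem~\ref{thm:reduction}, any improvement of the prediction-free leading
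constant carries over to a perfectly consistent algorithm.

\paragraph{Predictions and switching algorithms.}
The closest works are those of Fujii and Yoshida~\cite{fujii2024} and Yuan et
al.~\cite{yuan2026}. From them we take the ideas of monitoring errors,
accepting a badly predicted candidate outright, and analyzing a black-box
fallback conditionally on the prefix. Beyhaghi, He, and
Musco~\cite{beyhaghi2026} extend switching to matroids, fractional knapsack,
and matching, turning a ratio $\alpha$ into robustness $\alpha/(2(1+\alpha))$.
These algorithms choose between the predicted optimum and one prediction-free
fallback. Ours chooses among fallbacks for all error levels and preserves
their leading constants. Testing advice on a short random-order prefix also
appears in the matching algorithm of Choo et al.~\cite{choo2024}.

\paragraph{Single-choice guarantees.}
For $k=1$, the robustness of perfectly consistent algorithms was raised from
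$0.215$~\cite{fujii2024} to $0.221$ by Karisani et al.~\cite{karisani2026}.
Chen and Tang~\cite{chen2026} identify the optimum, about $0.306$, and
Balkanski et al.~\cite{balkanski2026} place it between $0.306$ and $0.307$.
Some additive term in~\eqref{eq:main} is therefore unavoidable if one wants a
statement covering all $k\ge1$. Its true order for large $k$ remains open.

\paragraph{Known error bounds and smoothness.}
Jiang et al.~\cite{jiang2021} study online selection when predictions come
with a guaranteed accuracy, as in our benchmark. Elenter et
al.~\cite{elenter2024} specify performance as a function of the error for
one-way trading. Benomar and Perchet~\cite{benomar2025} exhibit tradeoffs
between smoothness and consistency in other online problems. For
multiple-choice selection with $n\ge2k$, Theorem~\ref{thm:main} confines any
tradeoff between the worst-case losses at different error levels to
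lower-order terms in $k$.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by an AI system.

\end{document}
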